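# Low-Rank Recovery for the Price of One Truncated SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard thresholding methods for affine rank minimization extract $k$ new singular directions from the gradient at every iteration. We ask how many such directions a whole run needs. We show that $O(k)$ suffice, whatever the accuracy and whatever the condition number of the unknown rank-$k$ matrix, under the restricted isometry condition $\delta_{2k}\le\delta<1/3$. The resulting algorithm recovers an $n\times n$ matrix to relative error $\eta$ with
$$O\Big(k+\frac{k\log(n/(k\eta))}{\log(1/\delta)}\Big)$$
rank-one products with the sensing operator and its adjoint. The logarithms of the dimension and of the accuracy are thus added, where earlier condition-free bounds multiply them. We also prove that no adaptive randomized algorithm improves on this count by more than a constant factor, even for Gaussian measurements, as long as $n\ge 40k$ and $\eta\ge\delta^{n/k}$.

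**Keywords:** Affine rank minimization · hard thresholding · active subspace expansion · query complexity.

## 1 Introduction

We study the computational cost of affine rank minimization (ARM).

**The ARM Problem:** *A matrix $X^*\in\mathbb R^{m\times n}$ of rank at most $k$ is observed through $y=\mathcal AX^*+\varepsilon\in\mathbb R^p$, where $\mathcal A$ is linear. Given $y$ and access to $\mathcal A$, estimate $X^*$.*

At large scale, iterates are stored in factored form and gradients are only multiplied by vectors. Following the access model of [19], we count three kinds of *queries*, at unit cost each:
$$\text{forward: }(u,v)\mapsto\mathcal A(uv^T),\qquad \text{left: }(z,v)\mapsto(\mathcal A^*z)v,\qquad \text{right: }(z,u)\mapsto(\mathcal A^*z)^Tu .$$

The Matrix ALPS algorithms of Kyrillidis and Cevher [1] split the gradient in two. The part tangent to the current iterate costs $2k$ queries. From the orthogonal part, an *active subspace expansion* extracts $k$ new singular directions. This truncated SVD is identified in [1] as a bottleneck, and randomization is proposed to make each one cheaper.

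However, $X^*$ has only $k$ directions to discover, while a run to accuracy $\eta$ extracts about $k\log(1/\eta)$. This suggests our question: *how much expansion does an entire run need, and what is then the true cost of recovery?*

### 1.1 Two ways of paying for the SVD

Let $\kappa=\sigma_1(X^*)/\sigma_k(X^*)$. To compare methods, we charge $O(k\log n)$ queries for a rank-$k$ truncated SVD [20, 22].

**One SVD per iteration:** SVP [2], ADMiRA [3] and Matrix ALPS [1] converge at a rate independent of $\kappa$ under a constant restricted isometry bound. For SVP the condition in [2] is $\delta_{2k}<1/3$. Approximate SVDs are analyzed in [1, 4, 5, 6]. The results of [5, 6] give $O(k\log n\cdot\log(1/\eta))$ queries, the best bound independent of $\kappa$ that we know.

**SVDs at the start only:** Riemannian and scaled gradient descent need a single SVD, but their guarantees require an isometry constant $O(1/(\kappa\sqrt k))$ [7, 8], or on the order of $\kappa^2nk$ Gaussian measurements [9]. A constant isometry bound suffices after a warm start by $O(\log(2\kappa k))$ steps of SVP, as in [10]. The total is then $O(k\log n\cdot\log(2\kappa k)+k\log(1/\eta))$. A recent initialization for matrix completion likewise runs a rank-$k$ power iteration at every scale [11].

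Between the two lie methods that increase the rank gradually [12, 13, 14]. The stagewise method of [12] adds one direction at a time, but assumes $\delta_{2k}=O(1/k^2)$.

### 1.2 Contributions

**Total expansion $O(k)$:** A variant of Matrix ALPS converges linearly whenever $\delta_{2k}<1/3$, and the block sizes of all its power iterations add up to $O(k)$ in expectation (Theorem 1).

**An additive query bound:** The same algorithm makes $O(k\log(n/(k\eta)))$ queries, and fewer when the isometry constant is small (Theorem 2).

**A matching lower bound:** This count is optimal in $n$, $k$, $\eta$ and $\delta$ simultaneously (Theorem 3 and Corollary 1). Query lower bounds are known for PCA [15], linear systems [16, 17] and low-rank approximation [18], where the oracle multiplies by one fixed matrix. Here the algorithm can choose a new matrix $\mathcal A^*z$ at every query, and a forward query returns all $p$ measurements of a test matrix.

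Section 2 collects preliminaries, and Section 3 describes the algorithm. Section 4 gives the two facts on which it rests. Sections 5, 6 and 7 state the convergence, complexity and lower bounds. Longer proofs are in the Appendix.

## 2 Definitions and Basic Properties

Let $f(X)=\|y-\mathcal AX\|_2^2$, and assume $4k\le n$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We fix $\delta_0<1/3$ and consider $0<\delta\le\delta_0$. Constants in $O_*(\cdot)$ and $\Theta_*(\cdot)$ depend only on $\delta_0$.

### 2.1 Truncations and projections

$\mathcal P_j(B)$ is a rank-$j$ truncated SVD of $B$, with $\mathcal P_0(B)=0$. The unitarily invariant norm $\|B\|_{(j)}=\|\mathcal P_j(B)\|_F$ satisfies
$$\|B\|_{(j)}=\max\{\langle B,Y\rangle:\operatorname{rank}Y\le j,\ \|Y\|_F\le1\},\qquad \sigma_j(B)\le\|B\|_{(j)}/\sqrt j .$$
If $P_{\rm col}$ and $P_{\rm row}$ project onto the column and row spaces of $X$, the *normal part* of $B$ at $X$ is
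$$\mathcal N_X(B)=(I-P_{\rm col})B(I-P_{\rm row}).$$
This is the operator $\mathcal P_{\mathcal X^\perp}$ of [1]. The *tangent part* $B-\mathcal N_X(B)$ has rank at most $2\operatorname{rank}X$.

### 2.2 Restricted isometry

We write $\delta_{2k}\le\delta$ if
$$(1-\delta)\|Y\|_F^2\le\|\mathcal AY\|_2^2\le(1+\delta)\|Y\|_F^2\qquad\text{whenever }\operatorname{rank}Y\le2k .$$
Splitting such a $Y$ into two orthogonal pieces of rank at most $k$ and polarizing gives
$$\|(\mathcal A^*\mathcal A-I)Y\|_{(k)}\le\sqrt2\,\delta\|Y\|_F. \tag{1}$$
By duality, $\|\mathcal A^*z\|_{(2k)}\le\sqrt{1+\delta}\,\|z\|_2$.

### 2.3 Randomized power iteration

Let $B\in\mathbb R^{m\times n}$, $2\le s\le n/2$ and $K>1$. Let $q$ be the least positive integer with $K^{2q+1}\ge500\sqrt{n/s}$. The routine $\mathrm{Power}(B,s)$ draws a standard Gaussian $\Omega\in\mathbb R^{n\times2s}$ and returns an orthonormal basis $Q$ of the range of $(BB^T)^qB\Omega$.

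**Lemma 1.** *With probability at least $3/4$, both of the following hold:*
$$\|(I-QQ^T)B\|_2\le K\sigma_{s+1}(B),\tag{2}$$
$$\sigma_j(B)^2-\sigma_j(Q^TB)^2\le K\sqrt{K^2-1}\;\sigma_{s+1}(B)^2\qquad(j\le s).\tag{3}$$

Inequality (2) is from [20]. Inequality (3) is a variant of bounds in [21, 22]. We prove it because we need both large $K$ and the ratio $n/s$.

## 3 The Algorithm in Outline

Let $c_0$ be a sufficiently small absolute constant. Given $\delta$ and a tolerance $\eta\in(0,1/2]$, set
$$\alpha=c_0(1-3\delta),\qquad\theta=\alpha\delta,\qquad K=1+\alpha^2/\sqrt\delta,\qquad\rho=(3\delta)^{1/4},$$
$$T=\lceil\log(1/\eta)/\log(1/\rho)\rceil,\qquad s_0=\max\{2,\lceil k/T\rceil\}.$$

> **Algorithm 1: Expansion on demand**
>
> Start from $X(0)=0$. While $r_i:=\|y-\mathcal AX(i)\|_2>\eta\|y\|_2$:
>
> 1. Put $X=X(i)$, $G=\mathcal A^*(y-\mathcal AX)/(1+\delta)$, $Z=X+G$, and $V_0=Z-\mathcal N_X(G)$.
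> 2. Generate proxies $V$ by the following *trials*, in order, until one is accepted.
>    - *Empty trial* (size $0$): $V=V_0$.
>    - *Partial trials* (sizes $s=s_0,2s_0,4s_0,\dots$, while $s\le k$): $Q=\mathrm{Power}(\mathcal N_X(G),s)$ and $V=V_0+QQ^T\mathcal N_X(G)$.
>    - *Full trials* (size $2k$, repeated): $Q=\mathrm{Power}(Z,2k)$ and $V=QQ^TZ$.
> 3. A trial is accepted if $\min_{0\le j\le k}f(\mathcal P_j(V))\le\rho^2r_i^2$. A minimizing $\mathcal P_j(V)$ becomes $X(i+1)$.

Each trial uses fresh randomness, and $G$ and $Z$ are never formed. An empty trial is a Riemannian gradient step. A partial trial is a Matrix ALPS step with a small expansion and a constant step size. A full trial is a randomized SVP step.

## 4 Ingredients

The gradient may acquire spurious singular directions at every iteration, so its spectrum does not tell us how many directions are needed. We bound instead the part of $X^*$ that the tangent space misses.

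### 4.1 The missing part has small numerical rank

For $X$ and $Y$ of rank $k$, the usual curvature bound is $\|\mathcal N_X(Y)\|_F\le\|Y-X\|_F^2/\sigma_k(Y)$; see [7]. This is how $\kappa$ enters the analysis of tangent methods. The next lemma removes the smallest singular value in exchange for $2b$ directions.

**Lemma 2** [Curvature outside a few directions]. *Let $\|Y-X\|_F\le e$, $\operatorname{rank}Y\le j$, $0\le b\le j$ and $\tau>0$. If $b<j$, assume that $\|Y-\mathcal P_{j-b-1}(Y)\|_F\ge\tau$. Then*
$$\|\mathcal N_X(Y)-\mathcal P_{2b}(\mathcal N_X(Y))\|_F\le e^2/\tau .$$

*Proof.* The case $b=j$ is trivial. Otherwise $\sigma:=\sigma_{j-b}(Y)\ge\tau/\sqrt{b+1}$. Write the compact SVD
$$H=\mathcal P_{j-b}(Y)=L\Sigma R^T=(YR)\Sigma^{-1}(L^TY).$$
Then
$$\mathcal N_X(H)=\big[(I-P_{\rm col})(Y-X)R\big]\,\Sigma^{-1}\,\big[L^T(Y-X)(I-P_{\rm row})\big],$$
so its nuclear norm is at most $e^2/\sigma$. Every matrix $B$ satisfies
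$$\|B-\mathcal P_b(B)\|_F^2\le\sigma_{b+1}(B)\|B\|_*\le\|B\|_*^2/(b+1).$$
Hence $\mathcal N_X(H)$ is within $e^2/\tau$ of a matrix of rank at most $b$. Finally, $\mathcal N_X(Y-H)$ has rank at most $b$. ∎

### 4.2 Each direction is needed for a bounded time

Put $t_l=\|X^*-\mathcal P_l(X^*)\|_F$ and $\nu(x)=\min\{l:t_l\le x\}$. The *demand* of iteration $i$ is
$$b_i=\nu(\theta r_i)-\nu(r_i/\theta).$$
It counts the components of $X^*$ that are neither negligible nor dominant at the current error level. The algorithm does not know it.

**Lemma 3** [Total demand]. *In every run, $\sum_ib_i=O_*(k)$.*

*Proof.* We have $b_i=\#\{0\le l<k:\theta t_l\le r_i<t_l/\theta\}$. Since $r_{i+1}\le\rho r_i$, each $l$ is counted at most $1+2\log(1/\theta)/\log(1/\rho)=O_*(1)$ times. ∎

Charging work to bands of the signal's tail is familiar from sparse recovery [23, 24]. There, a selected coordinate is exact. Singular directions are never found exactly, and Lemma 2 is what allows the charging argument for matrices.

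## 5 Convergence Guarantees

In this section and the next, we assume
$$\delta_{2k}\le\delta\le\delta_0<1/3,\qquad\|\varepsilon\|_2\le\theta\eta\|y\|_2. \tag{4}$$

**Lemma 4** [Sufficient expansion]. *Consider iteration $i$.*

*(i) If $b_i=0$, the empty trial is accepted.*

*(ii) Every partial trial with $s\ge b_i/\alpha^2$, and every full trial, is accepted with probability at least $3/4$, conditionally on the past.*

**Theorem 1** [Total expansion]. *Under (4), Algorithm 1 almost surely stops within $T$ iterations. Its output has rank at most $k$ and satisfies*
$$\|\widehat X-X^*\|_F\le2\eta\|y\|_2 .$$
*The expected sum of the sizes of all trials, accepted or not, is $O_*(k)$.*

The last bound does not depend on $\eta$, the dimensions or the spectrum of $X^*$. Without noise, any tolerance is allowed. With noise, equality in the second condition of (4) gives the error bound $2\|\varepsilon\|_2/\theta$, the usual stability guarantee for fixed $\delta$.

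## 6 Complexity Analysis

**Theorem 2** [Query upper bound]. *Under (4), Algorithm 1 can be run with $O(k(m+n)+p)$ stored numbers and an expected number of queries*
$$O_*\Big(k+\frac{k\log(n/(k\eta))}{\log(1/\delta)}\Big).$$

The remaining work consists of operations on vectors and on matrices with $O(k)$ columns. For fixed $\delta$, the bound is the cost $k\log(n/k)$ of one randomized truncated SVD plus the cost $k\log(1/\eta)$ of the tangent steps.

## 7 Optimality

**Theorem 3** [Query lower bound]. *Let $m=n\ge40k$, $p=Dnk$ with $D\ge2$, and $0<\eta\le1/3$. Let $\mathcal A$ have independent $N(0,1/p)$ entries. Let $X^*=LR^T$, where $L,R\in\mathbb R^{n\times k}$ are uniformly random orthonormal frames, independent of each other and of $\mathcal A$.*

*Suppose that a randomized algorithm receives $y=\mathcal AX^*$, makes at most $t\le n/4$ adaptive queries, and achieves $\|\widehat X-X^*\|_F\le\eta\|X^*\|_F$ with probability at least $1/2$. Then*
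$$t\ge c\Big(k+\frac{k\log(n/(k\eta))}{\log D}\Big).$$

Computation between queries is unrestricted. The proof follows two determinants. One measures how much of the frames has been found, in the spirit of the PCA lower bound of [15]. The other measures the volume of what is still missing. On average, a query changes the logarithm of either by $O(\log D)$.

**Corollary 1** [Query complexity of ARM]. *Let $m=n\ge40k$, $\delta\le\delta_0$ and $\delta^{n/k}\le\eta\le1/3$. The number of queries needed to reach relative error $\eta$ with probability $2/3$ on every noiseless instance with $\delta_{2k}\le\delta$ is*
$$\Theta_*\Big(k+\frac{k\log(n/(k\eta))}{\log(1/\delta)}\Big).$$

*Proof.* For the upper bound, run Algorithm 1 with tolerance $\eta/3$, and abort at three times the bound of Theorem 2.

For the lower bound, take $D=\lceil C/\delta^2\rceil$. The Gaussian operator then has $\delta_{2k}\le\delta$ with probability at least $0.9$ ([25]; see [9] for this form). Theorem 3 therefore applies to any correct algorithm with at most $n/4$ queries. Since the displayed expression is at most $3n$ in the stated range, the claim follows. ∎

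The hard instances have $\kappa=1$, so ill-conditioning does not increase the worst-case query cost. The two theorems also determine the tradeoff between samples and computation in this range. With $Dnk$ Gaussian measurements and $D\ge C$, the cost is $\Theta(k+k\log(n/(k\eta))/\log D)$.

## 8 Discussion

The active subspace expansion of [1] needs to supply only $O(k)$ directions in total. Tangent steps do the rest, and the combination is query-optimal.

Our results are theoretical, and we have not optimized constants. Algorithm 1 needs an upper bound on $\delta_{2k}$, which the adaptive step sizes of [1] avoid. Our lower bound stops at $n/4$ queries, so optimality for $\eta<\delta^{n/k}$ remains open.

## A Appendix

### A.1 Proof of Lemma 1

Work in a right singular basis of $B$, and write $\sigma_j=\sigma_j(B)$. Let $\Omega_1$ consist of the first $s$ rows of $\Omega$ and $\Omega_2$ of the others. By [20, Propositions 10.1 and 10.2], $\mathbb E\|\Omega\|_2\le2\sqrt n$ and $\mathbb E\|\Omega_1^\dagger\|_2\le \mathrm e\sqrt{2/s}$. Two applications of Markov's inequality show that, with probability at least $3/4$,
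$$\Gamma:=\|\Omega\Omega_1^\dagger\|_2=\big(1+\|\Omega_2\Omega_1^\dagger\|_2^2\big)^{1/2}\le500\sqrt{n/s}\le K^{2q+1}.$$
Theorems 9.1 and 9.2 of [20] give $\|(I-QQ^T)B\|_2\le\Gamma^{1/(2q+1)}\sigma_{s+1}$, which proves (2).

For (3), assume $\sigma_j>0$. Take a unit vector $x\in\mathbb R^s$ supported on its first $j$ coordinates, and put $w=\Omega\Omega_1^\dagger x$. The first $s$ coordinates of $w$ are those of $x$, and $\|w\|_2\le\Gamma$.

Let $\mu_l=\sum_a\sigma_a^{2l}w_a^2$, with $\mu_0=\|w\|_2^2$. The vectors $g=(BB^T)^qBw$ and their multiples form a $j$-dimensional subspace of the range of $Q$, and
$$\|B^Tg\|_2^2/\|g\|_2^2=\mu_{2q+2}/\mu_{2q+1}.$$
We bound this ratio in two ways. By log-convexity of $(\mu_l)$, it is at least $(\mu_{2q+1}/\mu_0)^{1/(2q+1)}\ge\sigma_j^2/K^2$. Also, the first $j$ terms of $\mu_{2q+1}$ sum to at least $\sigma_j^{4q+2}$, and the others to at most $(K\sigma_{s+1})^{4q+2}$. So the ratio is at least $\sigma_j^2(1-\zeta^{2q+1})$, where $\zeta=K^2\sigma_{s+1}^2/\sigma_j^2$.

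The Courant–Fischer theorem now gives
$$\sigma_j^2-\sigma_j(Q^TB)^2\le\sigma_j^2\min\{1-K^{-2},\zeta^{2q+1}\}\le\sigma_j^2(1-K^{-2})^{\frac{2q}{2q+1}}\zeta\le K\sqrt{K^2-1}\,\sigma_{s+1}^2 .\qquad∎$$

### A.2 Proof of Lemma 4

Write $X=X(i)$, $r=r_i$, $b=b_i$ and $\mathcal N=\mathcal N_X$. We take $c_0\le1/16$. Since the algorithm has not stopped, $\|\varepsilon\|_2\le\theta r$. Therefore
$$\|X-X^*\|_F\le\frac{(1+\theta)r}{\sqrt{1-\delta}}\le2r,\qquad\|G\|_{(2k)}\le r .$$
Put $E=Z-X^*$. Then $(1+\delta)E=(\mathcal A^*\mathcal A-I-\delta I)(X^*-X)+\mathcal A^*\varepsilon$, so (1) gives
$$\|E\|_{(k)}\le6\delta r.\tag{5}$$

Let $j=\nu(\theta r)$, $X^\circ=\mathcal P_j(X^*)$ and $X'=\mathcal P_j(V)$. It suffices to prove $f(X')\le\rho^2r^2$. Note that
$$\|X^\circ-X^*\|_F\le\theta r,\qquad f(X^\circ)\le9\theta^2r^2,\qquad\|X^\circ-X\|_F\le\frac{(1+2\theta)r}{\sqrt{1-\delta}}\le2r .$$

**Reduction to a projection error.** We use the majorization argument of [2]. Up to a constant independent of $Y$,
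$$f(Y)-(1+\delta)\|Z-Y\|_F^2\quad\text{equals}\quad\|\mathcal A(Y-X)\|_2^2-(1+\delta)\|Y-X\|_F^2 .$$
For $\operatorname{rank}Y\le k$, the latter lies in $[-2\delta\|Y-X\|_F^2,0]$. Set $\Delta=\|Z-X'\|_F^2-\|Z-X^\circ\|_F^2$. Comparing $Y=X'$ with $Y=X^\circ$, and using $2\delta/(1-\delta)\le3\delta$, we get
$$f(X')\le f(X^\circ)+2\delta\|X^\circ-X\|_F^2+(1+\delta)\Delta\le(3\delta+C\theta)r^2+(1+\delta)\Delta .$$
We show below that
$$\Delta\le C\alpha\sqrt\delta\,r^2,\tag{6}$$
with $C$ independent of $c_0$. This proves the lemma for small $c_0$, because $\theta\le\alpha\sqrt\delta$ and
$$\rho^2-3\delta=\sqrt{3\delta}\,(1-\sqrt{3\delta})\ge\tfrac12\sqrt\delta\,(1-3\delta).$$
For trials of positive size, we work on the event of Lemma 1.

**Full trials.** Here $\|Z-X'\|_F^2=\|Z\|_F^2-\|Q^TZ\|_{(j)}^2$, whereas $\|Z-X^\circ\|_F^2\ge\|Z\|_F^2-\|Z\|_{(j)}^2$. By (5),
$$\sigma_{2k+1}(Z)\le\sigma_{k+1}(E)\le6\delta r/\sqrt k .$$
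Hence (3) gives $\Delta\le36K\sqrt{K^2-1}\,\delta^2r^2$. Since $K\le2/\sqrt\delta$ and $K^2-1\le3\alpha^2/\delta$, this implies (6).

**Empty and partial trials.** Let $\Xi=Z-V=(I-QQ^T)\mathcal N(G)$, with $Q=0$ for the empty trial. The range of $Q$ is orthogonal to the columns of $X$. Therefore $\Xi=\mathcal N(\Xi)$ and $\|\Xi\|_{(k)}\le r$. Since $\|V-X'\|_F\le\|V-X^\circ\|_F$,
$$\Delta\le2\langle\Xi,\mathcal N(X^\circ)-\mathcal N(X')\rangle.\tag{7}$$

We apply Lemma 2 to both $X^\circ$ and $X'$. The matrix $V-X$ is an orthogonal projection of $G$ and has rank at most $2k+2s\le4k$. Thus $\|V-X\|_F\le\|G\|_{(4k)}\le2r$. It follows that $\|V-X'\|_F\le\|V-X^\circ\|_F\le4r$. So each $Y\in\{X^\circ,X'\}$ satisfies
$$\operatorname{rank}Y\le j,\qquad\|Y-X\|_F\le6r,\qquad\|Y-X^*\|_F\le8r .$$
If $b<j$, then $t_{j-b-1}>r/\theta$, because $j-b=\nu(r/\theta)$. Distance to the set of matrices of rank at most $j-b-1$ is 1-Lipschitz, so
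$$\|Y-\mathcal P_{j-b-1}(Y)\|_F\ge r/\theta-8r\ge r/(2\theta).$$
Lemma 2 now yields
$$\|\mathcal N(Y)-\mathcal P_{2b}(\mathcal N(Y))\|_F\le72\theta r.\tag{8}$$
The matrix in (8) has rank at most $k$, and $\|\mathcal N(Y)\|_F=\|\mathcal N(Y-X)\|_F\le6r$. Hence
$$|\langle\Xi,\mathcal N(Y)\rangle|\le6r\sqrt{2b}\,\|\Xi\|_2+72\theta r^2.\tag{9}$$
If $b=0$, then (7) and (9) prove (6), and part (i) follows.

Now let $b/\alpha^2\le s\le k$, so that $s\ge4b$. We have
$$\mathcal N(G)=\mathcal N(X^\circ)+\mathcal N(X^*-X^\circ)+\mathcal N(E).$$
By (5) and (8), this is a matrix of rank at most $2b$ plus a matrix $F$ with $\|F\|_{(k)}\le79\delta r$. So (2) gives
$$\|\Xi\|_2\le K\sigma_{s+1-2b}(F)\le79K\delta r\sqrt{2/s}.$$
By (7) and (9), $\Delta\le C\big(K\delta\sqrt{b/s}+\theta\big)r^2\le C\alpha\sqrt\delta\,r^2$. ∎

### A.3 Proof of Theorem 1

By Lemma 4, every iteration ends almost surely. Acceptance gives $r_i\le\rho^i\|y\|_2$, so there are at most $T$ iterations. At termination,
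$$\|\widehat X-X^*\|_F\le(\eta\|y\|_2+\|\varepsilon\|_2)/\sqrt{1-\delta}\le2\eta\|y\|_2 .$$

An iteration with $b_i=0$ has no trial of positive size. Suppose that $b_i>0$, and condition on the history before the iteration. The positive sizes start at $s_0$ and at most double at each step, except for one step by a factor of at most four.

Let $s^*$ be the size of the first trial covered by Lemma 4(ii). Then $s^*\le s_0+4b_i/\alpha^2$, and the earlier sizes sum to at most $2s^*$. For $l\ge0$, the trial $l$ places later has size at most $2^{l+1}s^*$ and is reached with probability at most $4^{-l}$. The expected total size in this iteration is therefore at most $6s^*$.

Since $s_0\le2+k/T$, Lemma 3 gives, in every run,
$$\sum_{i:\,b_i>0}\big(s_0+4b_i/\alpha^2\big)\le k+(2+4/\alpha^2)\sum_ib_i=O_*(k).$$
Taking expectations completes the proof. ∎

### A.4 Proof of Theorem 2

Once $y-\mathcal AX$ is known, multiplying a vector by $G$, $Z$, $\mathcal N_X(G)$ or a transpose costs one query. Forming $V_0$ costs at most $2k$ queries.

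Every proxy is available in factored form with rank at most $4k$, so its SVD needs no queries. Then $k$ forward queries give all the residuals $y-\mathcal A\mathcal P_j(V)$ in succession, and we keep only the best. This proves the storage bound. It also shows that all empty trials together cost at most $3kT$.

A trial of positive size $s$ has $s\ge k/T$, so it costs at most
$$4s(q+1)+k\le s(4q+4+T).$$
By concavity, $\log K\ge\alpha^2\log(1+\delta^{-1/2})\ge\frac{\alpha^2}2\log(1/\delta)$. Since $n/s\le nT/k$, the trial costs
$$s\cdot O_*\big(T+\log(n/k)/\log(1/\delta)\big).$$
Sum over trials using Theorem 1, and note that $T=O_*(1+\log(1/\eta)/\log(1/\delta))$. ∎

### A.5 Proof of Theorem 3

By fixing its random seed, we may assume that the algorithm is deterministic. Each answer is linear in the outer product of the query's two inputs. We discard any query whose outer product lies in the span of earlier ones of the same kind, since its answer is already known. The *transcript* consists of $y$ and the answers received so far.

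**Two potentials.** We maintain subspaces $\mathcal U,\mathcal V\subset\mathbb R^n$, initially zero, by inserting vectors as follows.

- Before a query is answered, insert its input $u$ into $\mathcal U$ and its input $v$ into $\mathcal V$, whichever are present.
- Insert the answer to a left query into $\mathcal U$, and the answer to a right query into $\mathcal V$.
- At the end, insert $k$ leading left singular vectors of $\widehat X$ into $\mathcal U$.

Insertions of the first and third types are called *chosen*. Both dimensions stay at most $t+k$, so the codimension $d$ of either space satisfies $d-k-2\ge n/2$. Define
$$S_U=L^TP_{\mathcal U}L,\qquad S_V=R^TP_{\mathcal V}R,\qquad H=\tfrac knI+S_U+S_V,$$
$$\Psi=\log\det\big(\tfrac nkH\big),\qquad\Phi=-\log\det(I-S_U).$$
Both potentials start at zero and never decrease. Inserting a unit vector $w\perp\mathcal U$ adds $L^Tww^TL$ to $S_U$. By the matrix determinant lemma, the increments are
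$$\Delta\Psi=\log\big(1+\|H^{-1/2}L^Tw\|_2^2\big),\qquad\Delta\Phi=-\log\operatorname{dist}^2(w,\mathcal U+\operatorname{range}L).\tag{10}$$
Insertions into $\mathcal V$ affect $\Psi$ symmetrically and leave $\Phi$ unchanged.

If the algorithm succeeds, then at the end
$$\operatorname{tr}(I-S_U)=\|P_{\mathcal U^\perp}X^*\|_F^2\le\|X^*-\mathcal P_k(\widehat X)\|_F^2\le4\eta^2k.\tag{11}$$
In particular, $\operatorname{tr}S_U\ge5k/9$.

**Lemma 5** [Chosen insertions]. *Conditionally on the transcript and on the current $S_U,S_V$, a chosen insertion into $\mathcal U$ satisfies*
$$\mathbb E\|L^Tw\|_2^2\le2k/n,\qquad\mathbb E\Delta\Psi\le\log3,\qquad\mathbb E\Delta\Phi\le\log2 .$$

*Proof.* Write $(\mathcal AX)_l=\langle A_l,X\rangle$. An orthogonal matrix $O$ acts on instances by $A_l\mapsto OA_l$ and $L\mapsto OL$. This preserves their law and the value of $y$.

We claim that the conditional law given the transcript is invariant under all $O$ fixing $\mathcal U$ pointwise. This follows by induction. Once the inputs have been inserted, such an $O$ fixes a forward or right answer, and it maps a left answer $g$ to $Og$. Conditioning on $g$ preserves invariance under the stabilizer of $g$.

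A chosen vector is a function of the transcript. Averaging over $O$, which leaves $S_U,S_V$ unchanged, we may therefore treat $w$ as uniform on the unit sphere of $\mathcal U^\perp$ and independent of $L,R$. This gives $\mathbb E\|L^Tw\|_2^2\le k/d\le 2k/n$. The bound for $\Psi$ follows from $H\succeq\frac knI$ and Jensen's inequality.

The squared distance in (10) has the law $\mathrm{Beta}(\frac{d-k}2,\frac k2)$. Its reciprocal has mean $(d-2)/(d-k-2)\le2$, which gives the last bound. ∎

**The law of an answer.** View $\mathcal A$ as a Gaussian vector in $\mathbb R^p\otimes\mathbb R^{n\times n}$. A forward, left or right query reveals its projection onto, respectively,
$$\mathbb R^p\otimes uv^T,\qquad\{z\otimes av^T:a\in\mathbb R^n\},\qquad\{z\otimes ua^T:a\in\mathbb R^n\}.$$
Let $\mathcal W$ be the sum of these spaces over the answered queries, and put $\mathcal W^+=\mathcal W+\mathbb R^p\otimes X^*$. Let $\mathcal F$ be generated by $L$, $R$ and the transcript. Given $L,R$, the transcript consists of adaptively selected linear observations of $\mathcal A$. Successive Gaussian conditioning thus gives
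$$\mathcal A\mid\mathcal F\ \sim\ N\big(P_{\mathcal W^+}\mathcal A,\ \tfrac1pP_{(\mathcal W^+)^\perp}\big),\qquad \mathbb E\|P_{\mathcal W^+}\mathcal A\|^2=\tfrac1p\,\mathbb E\dim\mathcal W^+.\tag{12}$$

Consider a left query $(z,v)$, just before it is answered. Orthogonalize $zv^T$ against the earlier left queries and normalize it in Frobenius norm. This gives a matrix $M\in\mathbb R^{p\times n}$ with rows in $\mathcal V$. Put
$$M[a]=\sum_le_l\otimes a(M^Te_l)^T,\qquad h=P_{\mathcal U^\perp}\sum_lA_lM^Te_l .$$
Earlier left answers lie in $\mathcal U$, so the inserted direction is $w=h/\|h\|_2$. For $a\perp\mathcal U$, we have $\langle a,h\rangle=\langle\mathcal A,M[a]\rangle$. The map $a\mapsto M[a]$ is an isometry, and
$$M[a]\perp\mathcal W\qquad(a\perp\mathcal U).\tag{13}$$
Indeed, orthogonality to earlier left queries holds by the choice of $M$. For the other queries it holds because their inputs $u$ lie in $\mathcal U$.

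Let $h_0$ be the component of $h$ orthogonal to $\mathcal U+\operatorname{range}L$. Set
$$N=P_{\mathcal U^\perp}X^*P_{\mathcal V^\perp},\qquad\beta=\max\{\|\mathcal AY\|_2:\operatorname{rank}Y\le k,\ \|Y\|_F=1\}.$$
The Gaussian Chevet inequality [26, Section 8.7] gives $\mathbb E\beta\le1+2\sqrt{nk/p}\le3$. The Gaussian Poincaré inequality gives $\operatorname{Var}\beta\le1/p$. Thus $\mathbb E\beta^2\le10$.

**Lemma 6** [Answers]. *Conditionally on $\mathcal F$:*

*(i) $\mathbb E\|h_0\|_2^2\le n/p$ and $\mathbb E\log\|h_0\|_2^{-2}\le\log(2Dk)$.*

*(ii) The covariance of $h$ is at most $I/p$. If $N\ne0$, its mean is $P_{\mathcal U^\perp}X^*v'$ for some $v'\in\mathcal V$ with $\|v'\|_2\le\mathbb E[\beta\mid\mathcal F]/\|N\|_F$.*

*Proof.* If $a\perp\mathcal U+\operatorname{range}L$, then $M[a]\perp\mathcal W^+$. By (12), $p\|h_0\|_2^2$ is chi-squared with $d'$ degrees of freedom, where $n/2+2\le d'\le n$. Its reciprocal has mean $1/(d'-2)$, and (i) follows.

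The covariance bound is immediate from (12). For the mean, write $P_{\mathcal W^+}\mathcal A=W+\xi\otimes X^*$ with $W\in\mathcal W$ and $\xi\in\mathbb R^p$. By (13), the mean of $h$ is $P_{\mathcal U^\perp}X^*M^T\xi$. Take $v'=M^T\xi\in\mathcal V$, so that $\|v'\|_2\le\|\xi\|_2$.

The tensor $\xi\otimes N$ is $\mathcal F$-measurable and orthogonal to $\mathcal W$, and $\operatorname{rank}N\le k$. Hence
$$\|\xi\|_2^2\|N\|_F^2=\langle P_{\mathcal W^+}\mathcal A,\xi\otimes N\rangle=\mathbb E[\langle\xi,\mathcal AN\rangle\mid\mathcal F]\le\|\xi\|_2\|N\|_F\,\mathbb E[\beta\mid\mathcal F].\qquad∎$$

The same holds for right queries by symmetry. Lemmas 5 and 6(i) also show inductively that $\Phi$ is almost surely finite. We now prove three lower bounds on $t$.

**Step 1: the rank.** Each query raises $\operatorname{tr}S_U$ by at most one. The final insertions add at most $2k^2/n\le k/20$ in expectation. By (11), $5k/18\le t+k/20$, and so
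$$t\ge k/5.\tag{14}$$

**Step 2: the dimension.** Call an insertion *early* if $\operatorname{tr}(S_U+S_V)\le k/2$ just before it. At such a time,
$$\|N\|_F^2=\operatorname{tr}\big((I-S_U)(I-S_V)\big)\ge k/2 .$$
For an early left answer, the conditional mean of $L^Th$ is $(I-S_U)R^Tv'$. Since $v'\in\mathcal V$ and $S_V\preceq H$, we have $\|H^{-1/2}R^Tv'\|_2\le\|v'\|_2$. Since $S_U^2\preceq H$, we also have $\|H^{-1/2}S_U\|_2\le1$. Together with $\operatorname{tr}H^{-1}\le n$, Lemma 6 gives
$$\mathbb E\big[\|H^{-1/2}L^Th\|_2^2\mid\mathcal F\big]\le4\|v'\|_2^2+\frac np\le\frac8k\,\mathbb E[\beta^2\mid\mathcal F]+\frac np .$$
By (10) and $\|h\|_2\ge\|h_0\|_2$,
$$\Delta\Psi\le\log\big(\|h_0\|_2^2+\|H^{-1/2}L^Th\|_2^2\big)+\log\|h_0\|_2^{-2}.$$
Jensen's inequality yields $\mathbb E[\Delta\Psi\mid\mathcal F]\le\log(4+16D\,\mathbb E[\beta^2\mid\mathcal F])$. This bound is nonnegative and has expectation at most $\log(4+160D)$.

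Let $\Psi_e$ be the sum of the increments over all early insertions. Using Lemma 5 for the chosen ones, we obtain $\mathbb E\Psi_e\le C(k+t\log D)$.

On success, $\operatorname{tr}(S_U+S_V)>k/2$ after the last early insertion. The eigenvalues $\lambda$ of $S_U+S_V$ lie in $[0,2]$, where $\log(1+n\lambda/k)\ge\frac\lambda2\log(1+2n/k)$. So $\Psi_e\ge\frac k4\log(n/k)$ with probability at least $1/2$, and
$$k\log(n/k)\le C(k+t\log D).\tag{15}$$

**Step 3: the accuracy.** Lemma 6(ii) becomes too weak when $N$ is small. We bound the total energy of the answers instead. With $\Phi$ denoting its final value, we claim that
$$\mathbb E\sum_{\rm left}\|h\|_2^2\le1+\frac{tn}p+\frac{\mathbb E\Phi}k.\tag{16}$$

Let $t_f$ be the number of forward queries. By (12), at the end
$$\mathbb E\|P_{\mathcal W}\mathcal A\|^2\le\tfrac1p\,\mathbb E\dim\mathcal W^+\le1+\mathbb Et_f+\tfrac np\,\mathbb E(t-t_f).\tag{17}$$
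We compare this with the increments of $\|P_{\mathcal W}\mathcal A\|^2$. They are all nonnegative. By (13), a left query contributes at least $\|h\|_2^2$.

Consider a forward query. Let $\mathcal K$ be the span of the earlier forward matrices, and $\mathcal Z$ the span of the earlier inputs $z$. Let $B$ be the normalized component of $uv^T$ orthogonal to $\mathcal K$. The query reveals the projection onto $\mathcal Z^\perp\otimes B$. This space is orthogonal to the old $\mathcal W$ and has dimension at least $p-n$. Before the query,
$$\mathcal W^+\subset\mathcal Z\otimes\mathbb R^{n\times n}+\mathbb R^p\otimes(\mathcal K+\mathbb RX^*).$$
By (12), the coordinate of $\mathcal A$ along each unit vector of $\mathcal Z^\perp\otimes B$ therefore has conditional variance at least $\omega/p$, where
$$\omega=\operatorname{dist}^2(B,\mathcal K+\mathbb RX^*)=\frac{\operatorname{dist}^2(X^*,\mathcal K+\mathbb RB)}{\operatorname{dist}^2(X^*,\mathcal K)}\le1 .$$
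The conditional expected contribution of the query is thus at least $(1-n/p)\omega\ge1+\log\omega-n/p$.

The logarithms telescope. All matrices in the final $\mathcal K$ have their columns in $\mathcal U$, so
$$-\sum_{\rm forward}\log\omega=\log\frac k{\operatorname{dist}^2(X^*,\mathcal K)}\le\log\frac k{\operatorname{tr}(I-S_U)}\le\frac\Phi k,\tag{18}$$
where the last step is the inequality of arithmetic and geometric means. Summing the contributions and comparing with (17) proves (16), since the leading terms $\mathbb Et_f$ cancel.

For a left answer, (10) and $\log x\le x$ give
$$\Delta\Phi=\log\|h\|_2^2+\log\|h_0\|_2^{-2}\le\log\frac2k+\frac k2\|h\|_2^2+\log\|h_0\|_2^{-2}.$$
Lemmas 5 and 6(i) then yield
$$\mathbb E\Phi\le(t+k)\log2+t\log(4D)+\frac k2\,\mathbb E\sum_{\rm left}\|h\|_2^2 .$$
The right side is finite, because $\|h\|_2$ is at most the Euclidean norm of the tensor $\mathcal A$. Substituting (16) and absorbing $\mathbb E\Phi/2$ gives $\mathbb E\Phi\le C(k+t\log D)$.

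On success, (11) and the last inequality of (18) give $\Phi\ge2k\log(1/(2\eta))$. Therefore
$$k\log(1/\eta)\le C(k+t\log D).\tag{19}$$

Adding (15) and (19), and using (14), gives $k\log(n/(k\eta))\le Ct\log D$. Together with (14), this proves the theorem. ∎
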